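# A Short Proof of the Existence of Equilibria with Limited Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can play only some of its policies may be unable to follow any Nash equilibrium, and a game among such agents may have no equilibrium of its own. Bowling and Veloso (2004) identified classes of games and limitations in which equilibria survive. Their most general theorem concerns single-controller stochastic games, and its proof rests on a study of best-response sets. This article proves the theorem from one linear identity and one application of Brouwer's fixed point theorem. The argument needs no best-response sets, no theory of optimal policies, and no derivatives of the value. It gives at once (i) the single-controller theorem, (ii) the theorems for matrix games, no-control games, and statewise convex limitations, and (iii) a common extension to any number of controllers, for both discounted and average reward.

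## 1. Introduction

Learning agents rarely have every policy at their disposal. They explore, they confuse states, and they share parameters between decisions. Since many multiagent learning algorithms can come to rest only at an equilibrium, it matters whether equilibria survive these limitations.

Bowling and Veloso (2004) showed that equilibria can disappear even when every agent's set of policies is convex. They also gave positive results. The most general, their Theorem 4, concerns discounted games in which one player controls the transitions. It states that an equilibrium exists if all the policy sets are convex and the controller's constraints apply to each state separately. Their proof applies Kakutani's theorem to best responses. Best-response sets in these games need not be convex, so the proof must introduce a stronger notion of optimality, show that it can be attained, and establish convexity for it.

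Is this work necessary? We show that it is not. A player's gain from a deviation is a weighted sum of one-step gains, one for each state. Brouwer's theorem can make all such sums nonpositive, provided the weights do not depend on the deviation. For a player with no influence on the transitions, they do not. For a player constrained state by state, the weights are irrelevant, because each term can be made nonpositive separately. We therefore give the first kind of player its true weights and the second kind the weight 1. The tools are classical, and our contribution is this way of combining them.

Section 2 sets up stochastic games and writes both reward formulations as one formula. Section 3 recalls the model of limitations. Section 4 contains the theorem and its proof. Section 5 compares the proof with earlier ones, and Section 6 concludes. Beyond elementary analysis and linear algebra, we assume only Brouwer's theorem.

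## 2. Stochastic Games

We use the framework and notation of Bowling and Veloso. A *stochastic game* has $n$ players, a finite set of states $\mathcal S$, and finite action sets $\mathcal A_1,\dots,\mathcal A_n$. When the joint action $a$ is played in state $s$, player $i$ receives $R_i(s,a)$ and the game moves to $s'$ with probability $T(s,a,s')$. Play begins in a given state $s_0$.

### 2.1 Policies

A *policy* $\pi_i$ assigns to each state $s$ a probability vector $\pi_i(s)=(\pi_i(s,b))_{b\in\mathcal A_i}$. The set $\Pi_i$ of all policies is thus a subset of $\mathbb R^{\mathcal S\times\mathcal A_i}$. Given a joint policy $\pi$, we write $\langle\pi_i',\pi_{-i}\rangle$ for the result of replacing $\pi_i$ by $\pi_i'$. An action $b$ also stands for the policy that always plays $b$.

A joint policy determines a transition matrix and, for each player, a column vector of rewards:

$$
P^\pi(s,s')=\sum_a T(s,a,s')\prod_j\pi_j(s,a_j),\qquad
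r_i^\pi(s)=\sum_a R_i(s,a)\prod_j\pi_j(s,a_j).
$$

### 2.2 Reward Formulations

Let $e$ be the row vector with 1 at $s_0$ and 0 elsewhere, and let $\mathbf 1$ be the column vector of ones. Each reward formulation defines a value $V_i^\pi$, and with each we associate a matrix $M^\pi$.

**Discounted Reward.** For a discount factor $\gamma\in[0,1)$,

$$
V_i^\pi=\sum_{t\ge0}\gamma^t\,e(P^\pi)^t r_i^\pi,\qquad M^\pi=I-\gamma P^\pi .
$$

**Average Reward.** Here we assume, as Bowling and Veloso do, that the game is *ergodic*: under every joint policy, each state is reachable from every other. We set

$$
V_i^\pi=\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}e(P^\pi)^t r_i^\pi,\qquad M^\pi=I-P^\pi+\mathbf 1e .
$$

The next lemma is standard (for average reward, see Kemeny, 1981). It is the only step of the proof that distinguishes the two formulations.

**Lemma 1** *The matrix $M^\pi$ is invertible, the row vector $d^\pi=e(M^\pi)^{-1}$ is nonnegative, and $V_i^\pi=d^\pi r_i^\pi$.*

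**Proof (Discounted Reward).** The inverse is $\sum_{t\ge0}\gamma^t(P^\pi)^t$. □

**Proof (Average Reward).** Drop the superscripts and put $d_N=\frac1N\sum_{t<N}eP^t\ge0$. Telescoping gives $d_NM=e+(e-eP^N)/N\to e$. If $Mx=0$, this limit gives $ex=0$, and so $Px=x$. The chain then cannot leave the set of states where $x$ is largest. By ergodicity $x$ is constant, and $ex=0$ forces $x=0$. Hence $M$ is invertible and $d_N\to eM^{-1}$, which gives the other two claims. □

We call $d^\pi(s)$ the *visitation weight* of $s$. It may be zero.

## 3. Limitations

Bowling and Veloso model a limitation by the set of policies that it leaves available.

**Definition 1** *A* restricted policy space *is a nonempty compact set $\overline\Pi_i\subseteq\Pi_i$. It is* statewise convex *if it is a product, over the states, of convex sets of probability vectors. We write $\overline\Pi=\overline\Pi_1\times\dots\times\overline\Pi_n$.*

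Requiring every action to have probability at least $\epsilon$ gives a statewise convex space. Requiring the same behavior in two states gives a space that is convex but, in general, not statewise convex. The second kind of limitation will turn out to be harmless for the following kind of player.

**Definition 2** *Player $i$ is* passive *if $T(s,a,s')$ does not depend on $a_i$.*

A passive player may still affect everyone's rewards.

## 4. Existence of Equilibria

### 4.1 Restricted Equilibria

**Definition 3** *A joint policy $\pi\in\overline\Pi$ is a* restricted equilibrium *if $V_i^{\langle\pi_i',\pi_{-i}\rangle}\le V_i^\pi$ for every player $i$ and every $\pi_i'\in\overline\Pi_i$.*

### 4.2 Existence of Restricted Equilibria

Two facts show what an existence proof has to contend with. Neither is used in our proof. Both come from a simplified version of the game in Fact 5 of Bowling and Veloso, which they credit to Martin Zinkevich.

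There are three states $s_0,s_L,s_R$ and two players, each with actions $L$ and $R$. In $s_0$, player 1's action selects $s_L$ or $s_R$, where the game then stays. Player 2 is therefore passive. Player 2 pays player 1 one unit whenever both play $L$ in $s_L$ or both play $R$ in $s_R$, and there are no other rewards. Take $\gamma=1/2$. If player 1 plays $L$ with probabilities $p_0,p_L,p_R$ in the three states, and player 2 plays $L$ with probability $q$ everywhere, then

$$
V_1=-V_2=p_0\,p_L\,q+(1-p_0)(1-p_R)(1-q). \tag{1}
$$

**Fact 1** *Convex restricted policy spaces do not guarantee a restricted equilibrium, even with a single controller.*

**Proof.** Require each player to behave identically in all states. Then $V_1=p^2q+(1-p)^2(1-q)$ is strictly convex in player 1's common probability $p$. Any best response of player 1 thus has $p\in\{0,1\}$ and earns at least $1/2$. Against such a $p$, player 2 can reduce the payment to 0. □

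**Fact 2** *A player with a statewise convex space can have a nonconvex set of best responses.*

**Proof.** Leave player 1 unrestricted and take $q=1/2$. Always playing $L$ and always playing $R$ both earn the maximum, $1/2$. Their midpoint earns $1/4$. □

#### 4.2.1 A SUFFICIENT CONDITION

In view of Fact 2, we avoid best-response sets. We use Brouwer's theorem in the following form, due to Hartman and Stampacchia (1966). Its short derivation is in Appendix A.

**Lemma 2** *If $K\subseteq\mathbb R^m$ is nonempty, compact, and convex, and $G:K\to\mathbb R^m$ is continuous, then some $x\in K$ satisfies $G(x)\cdot(y-x)\le0$ for all $y\in K$.*

**Theorem 1** *Suppose that each player either has a statewise convex restricted policy space, or is passive and has a convex one. Then a restricted equilibrium exists, in both reward formulations.*

**Proof.** *The gain from a deviation.* For a joint policy $\pi$, let $h_i^\pi=(M^\pi)^{-1}r_i^\pi$, so that $V_i^\pi=eh_i^\pi$. Define the *advantage* of action $b\in\mathcal A_i$ in state $s$ by

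$$
\delta_i^\pi(s,b)=\Big(r_i^{\langle b,\pi_{-i}\rangle}-M^{\langle b,\pi_{-i}\rangle}h_i^\pi\Big)(s).
$$

Consider a deviation $\pi'=\langle\pi_i',\pi_{-i}\rangle$, and put $u=r_i^{\pi'}-M^{\pi'}h_i^\pi$. Row $s$ of $r_i^{\pi'}$ and of $M^{\pi'}$ is the average, under $\pi_i'(s)$, of the corresponding rows for the policies $\langle b,\pi_{-i}\rangle$. Hence $u(s)=\pi_i'(s)\cdot\delta_i^\pi(s)$. When $\pi_i'=\pi_i$ we have $u=0$, so $\pi_i(s)\cdot\delta_i^\pi(s)=0$. Therefore

$$
u(s)=\big(\pi_i'(s)-\pi_i(s)\big)\cdot\delta_i^\pi(s). \tag{2}
$$

Since $d^{\pi'}M^{\pi'}=e$, we also have

$$
V_i^{\pi'}-V_i^\pi=d^{\pi'}r_i^{\pi'}-eh_i^\pi=\sum_s d^{\pi'}(s)\,u(s). \tag{3}
$$

*The fixed point.* Choose the weights

$$
w_i^\pi(s)=\begin{cases}1&\text{if }\overline\Pi_i\text{ is statewise convex},\\ d^\pi(s)&\text{otherwise.}\end{cases}
$$

Let $G(\pi)$ be the vector whose $(i,s,b)$ coordinate is $w_i^\pi(s)\,\delta_i^\pi(s,b)$. It is continuous in $\pi$, because $M^\pi$ and $r_i^\pi$ are polynomial in $\pi$ and matrix inversion is continuous. Apply Lemma 2 to $G$ on $\overline\Pi$, and let $\pi$ now denote the point it provides. Taking $y=\langle\pi_i',\pi_{-i}\rangle$ and using (2), we find that every deviation $\pi_i'\in\overline\Pi_i$ satisfies

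$$
\sum_s w_i^\pi(s)\,u(s)\le0. \tag{4}
$$

*No deviation is profitable.* Fix $i$ and $\pi_i'\in\overline\Pi_i$.

If $\overline\Pi_i$ is statewise convex, then for each $s$ it contains the policy that agrees with $\pi_i'$ at $s$ and with $\pi_i$ elsewhere. Applying (4) to that policy gives $u(s)\le0$. Since $d^{\pi'}\ge0$, the gain (3) is nonpositive.

Otherwise player $i$ is passive. Then $P^{\pi'}=P^\pi$, so $d^{\pi'}=d^\pi=w_i^\pi$. The gain (3) is then the left side of (4), and is again nonpositive. □

For discounted reward, Bowling and Veloso's argument also makes a player with a statewise convex space optimal from every initial state. So does ours. The entry $h_i^\pi(s)$ is the value from $s$, and $h_i^{\pi'}-h_i^\pi=(M^{\pi'})^{-1}u\le0$, because $u\le0$ and the inverse has nonnegative entries.

#### 4.2.2 SUBCLASSES OF GAMES AND POLICIES

The four parts of the next corollary are, in order, Theorems 1 to 4 of Bowling and Veloso. They state the second and fourth for discounted reward only.

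**Corollary 1** *In both reward formulations, each of the following conditions guarantees a restricted equilibrium.*

1. *There is one state, and every $\overline\Pi_i$ is convex.*
2. *Every $\overline\Pi_i$ is statewise convex.*
3. *Transitions do not depend on the actions, and every $\overline\Pi_i$ is convex.*
4. *Transitions depend on no player's action except player 1's, $\overline\Pi_1$ is statewise convex, and every other $\overline\Pi_i$ is convex.*

**Proof.** In parts 1 and 3 every player is passive, and in part 4 every player other than player 1 is passive. Theorem 1 therefore applies in all four cases. □

*Example: Survey Vessel.* One agent steers a ship and another sets its speed. Both explore, so each must give every action some minimum probability. Other agents operate instruments that compete for power. They cannot move the ship, and they must behave identically in states that their sensors cannot tell apart. With two controllers and with constraints that link states, this game falls under none of the four conditions above. Theorem 1 still provides a restricted equilibrium.

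### 4.3 Summary

The original proofs use Rosen's (1965) theorem for matrix games and Kakutani's theorem for the other cases. They verify that best responses are upper hemicontinuous, show that some permitted policy is optimal from all states simultaneously, and revisit the fixed point argument under that notion of optimality. They then prove convexity of best-response sets in three separate calculations. Here the comparison of (3) with (4) replaces all of these steps, and no optimization problem has to be solved for any player.

The remaining existence theorem of Bowling and Veloso, for team games, needs no simplification. One maximizes the common value, which is continuous by Lemma 1, over the compact set $\overline\Pi$.

## 5. Related Work

The ingredients of our proof come from two literatures. We describe what is borrowed from each and how the resulting argument differs.

### 5.1 Game Theory

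Fink (1964) and Takahashi (1964) proved the existence of stationary equilibria in discounted games using Kakutani's theorem. Federgruen (1978) treated average reward under recurrence assumptions. Versions of these results for compact action sets cover statewise convex limitations, if one regards the permitted mixed strategies as actions. We therefore claim no novelty for the statement of part 2 of Corollary 1 in either formulation. These results do not allow constraints that link different states, as parts 3 and 4 do.

Single-controller games are often analyzed by replacing the controller's policy with its state-action frequencies, in which the values are linear (Filar & Vrieze, 1997). That device could be adapted to part 4, after showing that the permitted frequencies form a convex set. With two controllers, however, each one's feasible frequencies depend on the other's policy. Our proof makes no change of variables and is the same for any number of controllers.

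### 5.2 Multiagent Learning

Identity (3) is the performance difference lemma (Kakade & Langford, 2002), which goes back to Howard's (1960) analysis of policy improvement.

Deng, Li, Mguni, Wang, and Yang (2021) and Jin, Muthukumar, and Sidford (2022) derive equilibria of unrestricted games from Brouwer's theorem by adapting Nash's map. One of the maps of Jin et al. is driven by the same advantages that we use. These maps move probability toward individual actions in individual states, so they need not preserve a restricted policy space.

The closest proof to ours is that of Barakat, Panageas, and Varvitsiotis (2026), who apply Brouwer's theorem to a projected gradient step. They allow more general utilities than we do, but their existence theorem is for unrestricted policies. Their route uses a formula for the policy gradient and a gradient domination inequality, which shows that stationary points are equilibria. For ordinary stochastic games this implication appears in Zhang, Ren, and Li (2021), and for average reward in Zhang and Mu (2024). The inequality divides by visitation weights, so it requires every state to be visited. Barakat et al. then reach a single initial state by a limiting argument.

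The gradient map really does fail when some state is unvisited. In (1), confine player 2 to $q=2/3$ and let player 1 always play $R$. The gradient in $(p_0,p_L,p_R)$ is $(-1/3,0,-1/3)$, so the projected gradient step leaves this policy fixed. Yet it earns $1/3$ when $2/3$ is available.

We keep the projection but, for players with statewise convex spaces, drop the visitation weights from the step. For a single agent this unweighted step is known as projected Q-descent (Xiao, 2022). Using it for some players and the weighted step for the others removes the gradient formula, the domination inequality, the positivity assumption, and the limiting argument. It also admits arbitrary convex limitations on passive players.

## 6. Conclusion

Bowling and Veloso's four existence theorems for convex limitations have one explanation. A player's one-step gains control its total gain if it cannot change how the states are weighted, or if it can change its policy one state at a time. Once this is observed, Brouwer's theorem supplies the equilibrium directly, for any mixture of the two kinds of player and for either reward formulation.

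Fact 1 shows that a single player of neither kind can destroy all equilibria. It remains to determine which limitations that link states can safely be imposed on a player who does influence the transitions.

## Appendix A. Proof of Lemma 2

Brouwer's (1911) theorem states that every continuous map from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point.

**Proof.** For $z\in\mathbb R^m$, let $p(z)$ be a point of $K$ nearest to $z$. For $y\in K$ and $t\in(0,1]$, the point $p(z)+t(y-p(z))$ lies in $K$ and so is no nearer to $z$. Expanding the squared distances, dividing by $t$, and letting $t\to0$ gives

$$
(z-p(z))\cdot(y-p(z))\le0. \tag{5}
$$

Adding (5) for the pairs $(z,p(z'))$ and $(z',p(z))$ gives

$$
\|p(z)-p(z')\|^2\le(z-z')\cdot(p(z)-p(z')).
$$

Thus $\|p(z)-p(z')\|\le\|z-z'\|$, and $p$ is continuous. By Brouwer's theorem, some $x\in K$ satisfies $x=p(x+G(x))$. Now take $z=x+G(x)$ in (5). □

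## References

Barakat, A., Panageas, I., & Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. In *Proceedings of AISTATS*. arXiv:2602.12181.

Bowling, M., & Veloso, M. (2004). Existence of multiagent equilibria with limited agents. *Journal of Artificial Intelligence Research*, 22, 353–384. arXiv:1107.0033.

Brouwer, L. E. J. (1911). Über Abbildung von Mannigfaltigkeiten. *Mathematische Annalen*, 71, 97–115.

Deng, X., Li, N., Mguni, D., Wang, J., & Yang, Y. (2021). On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. arXiv:2109.01795.

Federgruen, A. (1978). On N-person stochastic games with denumerable state space. *Advances in Applied Probability*, 10, 452–471.

Filar, J., & Vrieze, K. (1997). *Competitive Markov Decision Processes*. Springer.

Fink, A. M. (1964). Equilibrium in a stochastic n-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28, 89–93.

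Hartman, P., & Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 115, 271–310.

Howard, R. A. (1960). *Dynamic Programming and Markov Processes*. MIT Press.

Jin, Y., Muthukumar, V., & Sidford, A. (2022). The complexity of infinite-horizon general-sum stochastic games. arXiv:2204.04186.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of ICML*, 267–274.

Kemeny, J. G. (1981). Generalization of a fundamental matrix. *Linear Algebra and its Applications*, 38, 193–206.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33, 520–534.

Takahashi, M. (1964). Equilibrium points of stochastic non-cooperative n-person games. *Journal of Science of the Hiroshima University, Series A-I*, 28, 95–99.

Xiao, L. (2022). On the convergence rates of policy gradient methods. *Journal of Machine Learning Research*, 23.

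Zhang, J., & Mu, Y. (2024). A payoff-based policy gradient method in stochastic games with long-run average payoffs. arXiv:2405.09811.

Zhang, R., Ren, Z., & Li, N. (2021). Gradient play in stochastic games: Stationary points, convergence, and sample complexity. arXiv:2106.00198.
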